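# Signed rank distributions of $k$-increasing quasi-copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-increasing $d$-variate quasi-copulas form a chain of classes running from all quasi-copulas ($k=1$) through the supermodular ones ($k=2$) to copulas ($k=d$). Omladič, Vuk and Zalar recently compared these classes by the most negative volume of a single box. We ask where in the chain it becomes possible to speak of the ranks of an independent sample. If a quasi-copula induces a finite signed measure, the ranks of $n$ observations have a signed distribution, but every class with $k<d$ has members that induce no such measure. We prove that, for each $n\ge2$, this signed distribution extends continuously in the uniform norm to the whole class if and only if $d\le 2k-1$. In this range the rank distributions determine the quasi-copula, and they are all nonnegative exactly when it is a copula. For $d\ge 2k$ and fixed $n\ge 2$ the signed probabilities are unbounded, with precisely two exceptions: bivariate quasi-copulas for every $n$, and trivariate quasi-copulas for $n\le3$. If the observations may come from different quasi-copulas, the condition for continuity becomes $d\le 2k-2$.

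## 1. Introduction

A copula is observed through ranks. The coordinatewise ranks of an independent sample from a distribution with continuous margins depend only on its copula, and Kendall's tau and Spearman's rho are expectations of functions of these ranks. Quasi-copulas, which arise as pointwise bounds of sets of copulas, have no such interpretation. They may give negative volume to a box, and they need not even induce a signed measure [5, 12, 14].

Arias-García, Mesiar and De Baets [2] interpolated between the two notions by the classes of $k$-increasing $d$-variate quasi-copulas, $1\le k\le d$. Omladič, Vuk and Zalar [13] located these classes quantitatively by computing $\mathrm{MNV}(d,k)$, the most negative volume of a box. A box volume is the signed probability of an event concerning one observation. This suggests a question about several observations:

*For which $d$ and $k$ do the ranks of a sample from a $k$-increasing quasi-copula have a well-defined signed distribution?*

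One can approximate the quasi-copula within its class, say by checkerboard or Bernstein approximations, and compute the signed probability of a rank pattern for each approximation. The issue is whether these numbers have a limit that is independent of the approximation. Their total variations may tend to infinity, and the probability is a polynomial of degree $n$ in the measure, so one might expect the answer to deteriorate with the sample size $n$. We show that it does not. For every $n\ge2$, the limits exist throughout the class exactly when $k>d/2$. We also determine all triples $(d,k,n)$ for which the signed probabilities stay bounded.

The closest earlier work is of three kinds.

- For copulas, that is for $k=d$, uniform convergence is equivalent to convergence of all rank distributions. This is a basic result on permutons, due to Hoppen et al. [8] for $d=2$ and to Borga and Lin [4] in general. Our results extend it to all $k>d/2$.
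- Tankov [15] and Lux and Papapantoleon [9] integrate against an arbitrary quasi-copula by moving all derivatives onto the integrand; see also [1]. This defines linear functionals. In a rank probability, derivatives removed from one copy of the quasi-copula fall on the other copies.
- For $n=2$, the classical formula $\int C\,dC=\frac12-\int\partial_1C\,\partial_2C$ (see [11]) makes sense for bivariate quasi-copulas. Also, Kendall's tau in odd dimension is determined by lower-dimensional margins [6, 16]. These facts give the positive parts of Theorems 1 and 2 for $n=2$ and $d\le3$.

We know of no earlier treatment of general rank distributions for quasi-copulas that induce no measure.

Section 2 states the results and summarizes them in a table. In Section 3 we rewrite rank probabilities using derivatives of order at most $k$ (Proposition 1), prove that the resulting expressions are continuous (Proposition 2), and construct counterexamples (Proposition 3). Section 4 contains the proofs of the theorems, and Section 5 lists some open questions.

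## 2. Statements of the main theorems

Theorem 1 below settles the existence of rank distributions and Theorem 2 their boundedness. Theorem 3 shows what they encode, and Theorem 4 treats observations from different populations.

Throughout, $d\ge2$, $1\le k\le d$ and $[d]=\{1,\dots,d\}$. A function $Q:[0,1]^d\to[0,1]$ is a *quasi-copula* if

- it vanishes when some argument is $0$, and equals $u_j$ when all arguments other than $u_j$ are $1$;
- it is nondecreasing and $1$-Lipschitz in each argument.

It is *$k$-increasing* if every function obtained by fixing $d-k$ of its arguments gives nonnegative volume to all $k$-boxes. Let $\mathcal Q_{d,k}$ be the set of $k$-increasing $d$-variate quasi-copulas with the uniform norm $\|\cdot\|$. It is compact by the Arzelà–Ascoli theorem.

Let $\mathcal M_{d,k}$ consist of those $Q\in\mathcal Q_{d,k}$ for which there is a finite signed Borel measure $\mu_Q$ with $\mu_Q(\prod_j[0,u_j])=Q(u)$. This subset is dense (Lemma 1). It is proper whenever $k<d$, by [5] for $d=2$ and by the remark after Proposition 3 for $d\ge3$.

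A *rank pattern* of size $n$ is a $d$-tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $[n]$. Put
$$
E_\pi=\big\{(x_1,\dots,x_n)\in([0,1]^d)^n:\ x_{\pi_j(1),j}<\dots<x_{\pi_j(n),j}\ \text{ for all } j\in[d]\big\}.
$$
The *rank distribution* of $Q\in\mathcal M_{d,k}$ is
$$
P_Q^{(n)}(\pi)=\mu_Q^{\otimes n}(E_\pi).
$$
These numbers sum to $1$, because ties form a null set (Lemma 1).

**Theorem 1.** *Let $n\ge2$. The map $Q\mapsto P^{(n)}_Q$ has a continuous extension from $\mathcal M_{d,k}$ to $\mathcal Q_{d,k}$ if and only if*
$$
d\le 2k-1 .
$$
*In that case the extension is unique and Hölder continuous, with constant and exponent depending on $d$, $k$ and $n$.*

We keep the notation $P_Q^{(n)}$ for the extension. By continuity it has total mass $1$ and is invariant under relabelling of the observations. Likewise, the pattern of a subsample of size $m$ has distribution $P_Q^{(m)}$, and the patterns of disjoint subsamples have the product distribution.

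In analogy with $\mathrm{MNV}(d,k)$, define the *maximal negative probability*
$$
\mathrm{MNP}(d,k,n)=\inf_{Q\in\mathcal M_{d,k}}\ \min_\pi P_Q^{(n)}(\pi).
$$
Since the total mass is $1$, it is finite exactly when $P_Q^{(n)}$ is bounded on $\mathcal M_{d,k}$.

**Theorem 2.** *Let $n\ge2$. Then $\mathrm{MNP}(d,k,n)>-\infty$ if and only if one of the following holds:*

1. *$d\le2k-1$;*
2. *$(d,k)=(2,1)$;*
3. *$(d,k)=(3,1)$ and $n\le3$.*

For the next statement, split $dm+1$ observations into one distinguished observation and $d$ groups of size $m$. Let $R_j$ count the members of the $j$-th group whose $j$-th coordinate is smaller than that of the distinguished observation. Each $R_j$ is a function of the rank pattern.

**Theorem 3.** *Let $d\le 2k-1$ and $Q\in\mathcal Q_{d,k}$. For all $m\ge1$ and $u\in[0,1]^d$,*
$$
\big|\,Q(u)-P_Q^{(dm+1)}(R_1\le mu_1,\dots,R_d\le mu_d)\,\big|\le \frac d{\sqrt m}. \tag{2.1}
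$$
*Moreover:*

1. *A sequence in $\mathcal Q_{d,k}$ converges uniformly to $Q$ if and only if its rank distributions of every size converge to those of $Q$.*
2. *$Q$ is a copula if and only if $P_Q^{(n)}\ge0$ for all $n$. Otherwise $\sum_\pi|P^{(n)}_Q(\pi)|$ grows at least exponentially in $n$.*

In the boundary case $d=2k-1$ it is essential that the observations are identically distributed.

**Theorem 4.** *Let $n\ge2$. The functions $(Q_1,\dots,Q_n)\mapsto(\mu_{Q_1}\otimes\dots\otimes\mu_{Q_n})(E_\pi)$, with $\pi$ of size $n$, all extend continuously from $(\mathcal M_{d,k})^n$ to $(\mathcal Q_{d,k})^n$ if and only if $d\le2k-2$.*

| $k\backslash d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| 1 | B | B₃ | U | U | U | U | U | U | U |
| 2 | C⁺ | C | U | U | U | U | U | U | U |
| 3 | | C⁺ | C⁺ | C | U | U | U | U | U |
| 4 | | | C⁺ | C⁺ | C⁺ | C | U | U | U |
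| 5 | | | | C⁺ | C⁺ | C⁺ | C⁺ | C | U |

**Table 1.** Rank distributions of size $n\ge2$. C: continuous. C⁺: continuous also for different populations. B: bounded for each $n$, but not continuous. B₃: not continuous, and bounded only for $n\le3$. U: unbounded.

The threshold can also be expressed through box volumes. For $2\le k<d$, the formula of [13, Theorem 1] simplifies to
$$
-\mathrm{MNV}(d,k)=\max_{m\le d-k,\ m\text{ odd}}\ \prod_{r=0}^{m-1}\frac{d-k-r}{k+r}.
$$
Thus, for $k\ge2$, the condition of Theorem 1 is equivalent to $\mathrm{MNV}(d,k)>-1$. Our proofs do not use this.

**Example.** Let $(d,k,n)=(3,2,2)$, and encode a pattern by the signs $\sigma_j$ of $x_{2j}-x_{1j}$. Exchanging the two observations shows that odd products of these signs have mean zero. Hence
$$
P_Q^{(2)}(\sigma)=\tfrac18\Big(1+\sum_{i<j}\sigma_i\sigma_j\tau_{ij}\Big),
$$
where $\tau_{ij}\in[-1,1]$ is Kendall's tau of a bivariate margin. The lower Fréchet bound $W(u)=\max(u_1+u_2+u_3-2,0)$ is supermodular and induces no signed measure [12]. It has $\tau_{ij}=-1$, so its two concordant patterns have probability $-\frac14$ and the other six have probability $\frac14$. In particular, $\mathrm{MNP}(3,2,2)=-\frac14$. By Theorem 1, $W$ has consistent signed rank distributions of every size.

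## 3. Towards the proofs of Theorems 1–4

In the integral defining a rank probability, each observation carries $d$ derivatives, while we control only $k$ of them. Integration by parts leads to integrals in which every variable is shared by at least two observations. On average, each observation then carries at most $d/2$ derivatives. We show that the derivatives can be distributed evenly, and that the integrals so obtained are continuous. The section ends with the counterexamples.

Let $\mathcal Q^\infty_{d,k}\subseteq\mathcal M_{d,k}$ be the set of members of $\mathcal Q_{d,k}$ that are $C^\infty$ on the closed cube. For $A\subseteq[d]$ write $\partial_A=\prod_{j\in A}\partial_j$ and $A^c=[d]\setminus A$. The Bernstein polynomial of $Q$ is
$$
B_NQ(u)=\mathbb E\,Q(\xi_1/N,\dots,\xi_d/N),
$$
where the $\xi_j$ are independent and binomial with parameters $(N,u_j)$.

**Lemma 1.** *If $Q\in\mathcal Q_{d,k}$, then $B_NQ\in\mathcal Q_{d,k}^\infty$ and $B_NQ\to Q$ uniformly. If $Q_1,\dots,Q_n\in\mathcal M_{d,k}$, then samples with a tie in some coordinate form a null set for $\bigotimes_v|\mu_{Q_v}|$, and*
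$$
\Big(\bigotimes_v\mu_{B_NQ_v}\Big)(E_\pi)\longrightarrow\Big(\bigotimes_v\mu_{Q_v}\Big)(E_\pi).
$$

*Proof.* The boundary conditions and uniform convergence are standard. The derivative $\partial_AB_NQ$ is $N^{|A|}$ times a convex combination of mixed differences of $Q$ with step $1/N$ in the directions of $A$. This gives $0\le\partial_jB_NQ\le1$, and $\partial_AB_NQ\ge0$ for $|A|=k$.

Let $Q\in\mathcal M_{d,k}$. Since $Q$ is continuous and vanishes on the lower faces, the restriction of $\mu_Q$ to a hyperplane $\{u_j=c\}$ has zero distribution function. So $|\mu_Q|$ vanishes on that hyperplane, and ties are null by Fubini's theorem.

Next, $B_NQ(u)=\int\prod_j\mathbb P(\xi_j\ge Nx_j)\,d\mu_Q(x)$. For $x_j>0$, the $j$-th factor is the distribution function of the $\lceil Nx_j\rceil$-th order statistic of $N$ independent uniform variables. Hence $\mu_{B_NQ}=\int\kappa_{N,x}\,d\mu_Q(x)$, where the probability measures $\kappa_{N,x}$ converge weakly to $\delta_x$. For a sample without ties, $(\bigotimes_v\kappa_{N,x_v})(E_\pi)$ tends to $\mathbf 1_{E_\pi}(x_1,\dots,x_n)$. Dominated convergence finishes the proof. $\square$

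Fix $n$ and call the elements of $[n]$ *observations*. A *diagram* $D$ consists of the following data.

- A finite set $V$ of real variables. Each $x\in V$ has a *direction* $j(x)\in[d]$.
- For each observation $v$, a vector $z_v=(z_{v1},\dots,z_{vd})$ of *entries*. The entry $z_{vj}$ is a constant in $[0,1]$ or a variable of direction $j$. If $x$ is an entry of $z_v$, we say that $v$ *uses* $x$.
- A map $\omega$ assigning to each variable one of its users, called its *owner*.

Every observation uses at most $d$ variables. Let $A_v$ be the set of directions of the variables owned by $v$. The *load* of $v$ is $|A_v|$, which is also the number of variables it owns. For $Q\in\mathcal Q_{d,k}^\infty$ put
$$
w_D=\prod_{v=1}^n(\partial_{A_v}Q)(z_v).
$$

A *cell* is a subset of $(0,1)^V$ given by finitely many strict inequalities, each comparing a variable with a constant in $[0,1]$ or with a variable of the same direction. A *term* of *order* $|V|$ is a function on $\mathcal Q^\infty_{d,k}$ of the form
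$$
T(Q)=\int_Cw_D,
$$
where $C$ is a cell. For $V=\emptyset$ this means $\prod_vQ(z_v)$. A diagram and its terms are *balanced* if all loads are at most $k$.

The rank probability $P_Q^{(n)}(\pi)$ is a term. Its $nd$ entries are distinct variables and all its loads equal $d$.

We shall use one integration step repeatedly. Fix $x\in V$. We may assume that exactly one lower bound and one upper bound for $x$ in the description of $C$ are constants. Split $C$ according to which lower bound $\alpha$ is the largest and which upper bound $\beta$ is the smallest. Up to a null set, this gives at most $|V|^2$ pieces of the form $\{\alpha<x<\beta\}$, each over a cell $C'$ in the other variables on which $\alpha<\beta$. For smooth $f$ we get
$$
\int_C\frac{\partial f}{\partial x}=\sum_{C'}\int_{C'}\big(f|_{x=\beta}-f|_{x=\alpha}\big). \tag{3.1}
$$
Each $\alpha$ and $\beta$ is a constant or a variable of direction $j(x)$.

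When the entries and the cell are fixed, write $T_\omega$ for the term with owner map $\omega$. Let $\omega^{x\to v}$ be obtained from $\omega$ by making $v$ the owner of $x$.

**Lemma 2.** *For each $x\in V$, the sum $\sum_{v\text{ uses }x}T_{\omega^{x\to v}}$ is a signed sum of at most $2|V|^2$ terms of order $|V|-1$, all with owner map $\omega|_{V\setminus\{x\}}$.*

*Proof.* Let $f$ be $w_D$ with the derivative $\partial_{j(x)}$ removed from the factor of $\omega(x)$. In $f$, no user of $x$ is differentiated in direction $j(x)$. By the product rule, $\partial f/\partial x$ is the integrand of the given sum. Apply (3.1), and note that substituting $\alpha$ or $\beta$ for $x$ in $f$ gives the integrand of a diagram with the stated owner map. $\square$

The next proof is a chip-firing argument in the spirit of [3]. It ends with the incidence count familiar from graph orientations with bounded degrees [7].

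**Proposition 1.** *Suppose that $d\le2k$, or that $(d,k,n)=(3,1,3)$. Then every term is a linear combination of balanced terms.*

*Proof.* Let $\mathcal B$ be the linear span of the balanced terms. Suppose that some term is not in $\mathcal B$, and take one of least order. Fix its entries and its cell, and let $\Omega\ne\emptyset$ be the set of owner maps $\omega$ with $T_\omega\notin\mathcal B$. No member of $\Omega$ is balanced. By Lemma 2 and minimality,
$$
\sum_{v\text{ uses }x}T_{\omega^{x\to v}}\in\mathcal B\qquad\text{for all }\omega\text{ and }x. \tag{3.2}
$$
Consequently:

$(*)$ For every $\omega\in\Omega$ and $x\in V$ there is a user $v\neq\omega(x)$ of $x$ with $\omega^{x\to v}\in\Omega$.

*The case $d\le2k$.* Start from any member of $\Omega$, and let each observation keep the variables it owns in a queue. Repeat the following move forever. Choose an observation with load at least $k+1$, and pass the first variable of its queue to the end of the queue of another user, selected by $(*)$. The owner map stays in $\Omega$, so a move is always available.

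Let $S\neq\emptyset$ be the set of observations chosen infinitely often. An observation that receives infinitely many variables must belong to $S$. So there is a time after which all moves take place within $S$, and by which every member of $S$ has been chosen. Once an observation has been chosen, its load never falls below $k$. At that time, therefore, all loads in $S$ are at least $k$, and the load of the next observation chosen is at least $k+1$.

Thus the members of $S$ own at least $k|S|+1$ variables. By the queue rule, each of these variables is eventually passed on, so it has two users in $S$. Counting pairs of a variable and a user in $S$ gives
$$
2(k|S|+1)\le d|S|\le2k|S|,
$$
a contradiction.

*The case $(d,k,n)=(3,1,3)$.* By $(*)$, every variable has at least two users. Hence there is at most one variable in each direction, and $|V|\le3$. Since members of $\Omega$ are unbalanced, $|V|\ge2$, and by $(*)$ some $\omega\in\Omega$ has at least two distinct owners. Being unbalanced, it must have loads $2,1,0$. Say $a$ owns $x$ and $x'$, $b$ owns $y$, and $c$ owns nothing.

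Passing $x$ to $c$, if possible, gives a balanced term. So (3.2) shows that $b$ uses $x$, and that passing $x$ to $b$ changes the sign of the term modulo $\mathcal B$. For the same reason we can next pass $y$ to $a$, and then $x'$ to $b$, with a change of sign each time. In particular, $a$ and $b$ both use all three variables, so $z_a=z_b$. The three moves have merely exchanged the factors of $a$ and $b$. Hence $T_\omega\equiv-T_\omega$ modulo $\mathcal B$, which contradicts $\omega\in\Omega$. $\square$

We now use positivity. Let $Q\in\mathcal Q_{d,k}^\infty$. Then $\partial_AQ\ge0$ for $|A|=k$. Since $Q$ vanishes on the lower faces, integration gives the same for all $|A|\le k$.

For $|A|\le k-1$, let $m_A(u_A)$ be $\partial_AQ$ with the arguments outside $A$ set to $1$. This is a probability density on $[0,1]^A$ with uniform one-dimensional margins, and $m_\emptyset=1$. For such $A$, the function $\partial_AQ$ is nondecreasing in every argument outside $A$. Therefore
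$$
0\le\partial_AQ(u)\le m_A(u_A)\qquad(|A|\le k-1), \tag{3.3}
$$
$$
\int_0^1\partial_AQ(u)\,du_j\le m_{A\setminus\{j\}}(u_{A\setminus\{j\}})\qquad(|A|=k,\ j\in A). \tag{3.4}
$$

Assume $d\le2k-1$, which forces $k\ge2$. In a balanced diagram, call two distinct observations a *critical pair* if there are $2k-1$ variables, each used by both and owned by one of them. This is possible only when $d=2k-1$. These variables are then all the entries of the two observations, and their loads are $k$ and $k-1$.

**Lemma 3.** *Let $d\le2k-1$, and let $T$ be a term with balanced diagram $D$. Suppose that $v$ has load at most $k-1$, belongs to no critical pair, and uses a variable $y$ that it does not own. Let $T_N$ be obtained by replacing the entry $y$ of $z_v$ by $\underline y=\lfloor Ny\rfloor/N$. Then*
$$
|T(Q)-T_N(Q)|\le\frac1{2N}\qquad\text{for all }Q\in\mathcal Q^\infty_{d,k}.
$$

*Proof.* Let $b\ne v$ be the owner of $y$. Form a diagram $D'$ by replacing the entry $y$ of $z_v$ by a new variable $t$, owned by $v$. Then $D'$ is balanced, so all factors of $w_{D'}$ are nonnegative. The fundamental theorem of calculus gives
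$$
0\le T(Q)-T_N(Q)\le\int_{[0,1]^{V\cup\{t\}}}\mathbf 1\{\underline y<t<y\}\;w_{D'}. \tag{3.5}
$$

**Claim.** Let $S$ be a nonempty set of observations having load $k$ in $D'$. Then some $a\in S$ owns a variable $x\notin\{y,t\}$ that has no other user in $S$.

*Proof of the Claim.* Suppose not, and let $r=|S\cap\{b,v\}|$. The members of $S$ own $k|S|$ variables. Exactly $r$ of these belong to $\{y,t\}$, and each of the others has at least two users in $S$. Therefore
$$
2(k|S|-r)+r\le d|S|\le(2k-1)|S|.
$$
This gives $|S|\le r$, so $S\subseteq\{b,v\}$. If $|S|=1$, its member owns $k-1\ge1$ variables outside $\{y,t\}$, and these cannot have two users in $S$. If $S=\{b,v\}$, the $2k-2$ variables they own outside $\{y,t\}$ are used by both. Together with $y$, these make $\{b,v\}$ a critical pair of $D$, contrary to the hypothesis. $\blacksquare$

We now estimate the integral in (3.5). By (3.3), replace the factor of each observation of load less than $k$ in $D'$ by a probability density in the variables it owns. Let $S$ be the set of observations whose factors have not been replaced.

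If $S\neq\emptyset$, take $a$ and $x$ from the Claim. The variable $x$ occurs only in the factor of $a$. Indeed, it is absent from the indicator and from the other factors indexed by $S$, and every replaced factor involves only variables owned by its own observation. Integrate over $x$. By (3.4), the factor of $a$ may then be replaced by a probability density in the other variables owned by $a$. Remove $a$ from $S$ and repeat.

When $S$ is empty, the indicator is integrated against a product of probability densities with uniform margins. Their groups of variables partition the remaining variables, and $t$ and $y$ lie in different groups. The integral is thus the probability that $\underline y<t<y$ for independent uniform $t$ and $y$. This equals $1/(2N)$. $\square$

**Proposition 2.** *Let $d\le2k-1$. There are $K,\gamma>0$, depending only on $d,k,n$, such that every balanced term satisfies*
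$$
|T(Q)-T(Q')|\le K\|Q-Q'\|^\gamma\qquad(Q,Q'\in\mathcal Q_{d,k}^\infty).
$$

*Proof.* Let $p$ be the order of $T$ and $q$ its number of nonconstant entries, so that $p\le q\le nd$. We use lexicographic induction on the finitely many pairs $(p,q)$. Put $\delta=\|Q-Q'\|$, and assume $0<\delta\le1$. For $p=0$, the difference is at most $n\delta$. Let $p\ge1$, and let $K,\gamma$ work for all earlier pairs.

*Case 1: some variable has only one user.* By Lemma 2, $T$ is a signed sum of at most $2p^2$ balanced terms of smaller order.

*Case 2: Lemma 3 applies to some $v$ and $y$.* Split the cell according to the value of $\underline y$. This writes $T_N$ as a sum of $N$ balanced terms with parameters $(p,q-1)$. Hence
$$
|T(Q)-T(Q')|\le N^{-1}+NK\delta^\gamma .
$$
The choice $N=\lceil\delta^{-\gamma/2}\rceil$ gives the bound $(1+2K)\delta^{\gamma/2}$.

*Case 3: neither of the above.* Every variable then has a user other than its owner, and every such user has load $k$ or belongs to a critical pair.

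Let $S$ be the set of observations that have load $k$ and belong to no critical pair. Suppose that $a\in S$ owns $x$, and let $b$ be another user of $x$. A member of a critical pair uses only variables owned within that pair. So $b$ belongs to no critical pair, and hence $b\in S$. Counting users gives $2k|S|\le d|S|$, and therefore $S=\emptyset$.

Thus every observation that uses a variable it does not own belongs to a critical pair. In particular, a critical pair $\{a,b\}$ exists, and $d=2k-1$.

No third observation $c$ uses a variable of this pair. Suppose it did, and that this variable were owned by $a$, say. Then the critical pair containing $c$ would be $\{a,c\}$. All $2k-1$ variables used by $a$ would have their owner in $\{a,b\}\cap\{a,c\}=\{a\}$, which is impossible in a balanced diagram.

It follows that
$$
w_D=(\partial_AQ\cdot\partial_{A^c}Q)(x_1,\dots,x_d)\cdot g,
$$
where $|A|=k$ and the product $g$ of the other factors does not involve $x_1,\dots,x_d$. List $[d]$ as $j_1,\dots,j_d$, with $j_i\in A$ exactly when $i$ is odd. Let $B_i=A\,\triangle\,\{j_1,\dots,j_i\}$, and put
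$$
G_i=\partial_{B_i}Q\cdot\partial_{B_i^c}Q\quad(0\le i\le d),\qquad 
F_i=\partial_{B_i\setminus\{j_i\}}Q\cdot\partial_{B_i^c\setminus\{j_i\}}Q\quad(1\le i\le d).
$$
Both factors of $F_i$ are derivatives of order $k-1$, and $\partial_{j_i}F_i=G_{i-1}+G_i$. Since $B_d=A^c$, we have $G_d=G_0$. As $d$ is odd, the alternating sum telescopes to
$$
\partial_AQ\cdot\partial_{A^c}Q=\frac12\sum_{i=1}^d(-1)^{i-1}\,\partial_{j_i}F_i . \tag{3.6}
$$
Apply (3.1) to $f=F_i\,g$ and the variable $x_{j_i}$. This expresses $T$ as a combination of at most $2dp^2$ balanced terms of order $p-1$, with coefficients $\pm\frac12$. The induction is complete. $\square$

Identity (3.6) is a local form of the odd-dimensional reduction of Kendall's tau [6, 16]. Writing a product of derivatives as a divergence in order to pass to a limit is a standard device of compensated compactness [10].

We turn to the counterexamples. Let $\Pi(u)=u_1\cdots u_d$, and for smooth $F,G$ put
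$$
\langle F,G\rangle=\int_{[0,1]^d}F\,\partial_{[d]}G .
$$
For smooth quasi-copulas, this is the signed probability that an observation from $F$ lies below an independent observation from $G$ in all coordinates.

**Proposition 3.**

1. *If $k\ge2$ and $d=2k$, then $\langle Q,Q\rangle$ is unbounded on $\mathcal Q_{d,k}^\infty$.*
2. *If $k\ge2$ and $d=2k-1$, then $\langle\cdot,\cdot\rangle$ has no continuous extension to $(\mathcal Q_{d,k})^2$.*
3. *The function $\langle Q,Q\rangle$ on $\mathcal Q_{2,1}^\infty$ is discontinuous at $\Pi$.*
4. *$P_Q^{(4)}$ is unbounded on $\mathcal Q_{3,1}^\infty$.*

*Proof.* Let $2\le k\le d$ and $s(u)=\sum_ju_j-d/2$. Take $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ near the centre of the cube. The image of the measure $\chi^2\,du$ under $s$ has a continuous density $\rho$, with $\rho(0)>0$.

Let $\varphi$ be a smooth probability density with compact support in $(0,1)$. For $0<|h|\le1$ put $\varphi_h(t)=|h|^{-1}\varphi(t/h)$. Let $f_h$ satisfy $f_h^{(k)}=\varphi_h$ and vanish near $-\infty$, and set $H_h=\chi\cdot f_h(s)$. The derivatives of $f_h$ of order less than $k$ are bounded on $[-d,d]$, uniformly in $h$. So, uniformly in $h$ and $u$,
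$$
\partial_AH_h=O(1)\quad(|A|<k),\qquad \partial_AH_h=\chi\,\varphi_h(s)+O(1)\quad(|A|=k). \tag{3.7}
$$
We choose $\chi\ge0$, so that the unbounded part in (3.7) is nonnegative. On the support of $\chi$, all $\partial_A\Pi$ are bounded away from $0$ and all $\partial_j\Pi$ are bounded away from $1$. Hence there is $\varepsilon>0$ such that
$$
Q_h=\Pi+\varepsilon H_h\in\mathcal Q_{d,k}^\infty\qquad\text{for all }h.
$$
As $h\to0$, these functions converge uniformly to $Q_0=\Pi+\varepsilon\chi\, s_+^{k-1}/(k-1)!$. For $|A|=k$, integration by parts gives
$$
\langle Q_h,Q_{h'}\rangle=2^{-d}+\varepsilon\!\int\! H_h+(-1)^d\varepsilon\!\int\! H_{h'}+(-1)^k\varepsilon^2\!\int\partial_AH_h\,\partial_{A^c}H_{h'} . \tag{3.8}
$$

(1) Let $d=2k$ and $h'=h\downarrow0$. By (3.7), the last integral in (3.8) equals $\int\rho\,\varphi_h^2+O(1)$. This is asymptotic to $h^{-1}\rho(0)\int\varphi^2$, while the other summands stay bounded.

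(2) Let $d=2k-1$ and $h\downarrow0$. The function $\psi_h=f_{-h}^{(k-1)}-f_h^{(k-1)}$ takes values in $[0,1]$ and vanishes outside $[-h,h]$. Since $|A^c|=k-1$, it follows that
$$
\partial_{A^c}(H_{-h}-H_h)=\chi\,\psi_h(s)+O(h).
$$
On the support of $\varphi_h$ we have $\psi_h=1-f_h^{(k-1)}$, and so $\int\varphi_h\psi_h=\frac12$. By (3.7) and (3.8),
$$
\langle Q_h,Q_{-h}\rangle-\langle Q_h,Q_h\rangle=(-1)^k\varepsilon^2\!\int\rho\,\varphi_h\psi_h+O(h)\longrightarrow\tfrac12(-1)^k\varepsilon^2\rho(0)\ne0 .
$$
But both pairs of arguments converge to $(Q_0,Q_0)$.

For the remaining parts, take a real $\eta\in C_c^\infty((0,1))$ with $\int\eta^2=1$, and put $g_\pm(t)=\eta(t)e^{\pm iNt}$. For signs $\sigma,\tau$,
$$
\iint_{x<y}g_\sigma'(x)\,g_\tau'(y)\,dx\,dy=\int g_\sigma g_\tau'=\begin{cases}0,&\sigma=\tau,\\ \tau iN,&\sigma\neq\tau.\end{cases} \tag{3.9}
$$
The real functions $L_N(u)=N^{-1}\sum_{\sigma=\pm}\prod_jg_\sigma(u_j)$ have uniformly bounded first derivatives and are supported in a fixed compact subset of $(0,1)^d$. So there is $\varepsilon>0$ with $\Pi+\theta L_N\in\mathcal Q_{d,1}^\infty$ for all $N$ and all $|\theta|\le\varepsilon$.

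(3) For $d=2$, (3.9) gives $\langle L_N,L_N\rangle=-2$. Thus $\Pi+\varepsilon L_N\to\Pi$ uniformly, while
$$
\langle\Pi+\varepsilon L_N,\Pi+\varepsilon L_N\rangle\to\tfrac14-2\varepsilon^2\neq\langle\Pi,\Pi\rangle .
$$

(4) For $d=3$ and $n=4$, consider the event
$$
x_{11}<x_{21},\quad x_{12}<x_{22},\quad x_{31}<x_{41},\quad x_{32}<x_{42},\quad x_{13}<x_{33},\quad x_{23}<x_{43}.
$$
Up to ties it is a union of sets $E_\pi$. Its signed probability under $\Pi+\theta L_N$ is a polynomial of degree at most $4$ in $\theta$.

Each of the twelve coordinates occurs in exactly one inequality. The coefficient of $\theta^4$ is therefore $N^{-4}$ times a sum, over signs $\sigma_1,\dots,\sigma_4$ attached to the observations, of products of six integrals (3.9). Only the two choices with $\sigma_1=\sigma_4=-\sigma_2=-\sigma_3$ contribute, and each gives $N^6$. So the coefficient is $2N^2$, and these polynomials cannot be uniformly bounded on $[-\varepsilon,\varepsilon]$. $\square$

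**Remark.** For $2\le k<d$, the function $Q_0\in\mathcal Q_{d,k}$ above induces no signed measure. Near the centre of the cube, its distributional derivative $\partial_{[d]}Q_0$ equals $1+\varepsilon\,\delta_0^{(d-k)}(s)$, which is not a measure.

## 4. Proofs of Theorems 1–4

We use two reductions. First, a rank distribution of smaller size is a marginal of one of larger size. Second, if $Q\in\mathcal Q^\infty_{d,k}$ and $d'>d$, then $Q(u_1,\dots,u_d)\,u_{d+1}\cdots u_{d'}$ belongs to $\mathcal Q^\infty_{d',k}$, and its rank distributions have those of $Q$ as marginals. Hence the counterexamples of Proposition 3 persist when $n$ or $d$ is increased.

*Proof of Theorem 1.* Let $d\le2k-1$. By Propositions 1 and 2, each $P_Q^{(n)}(\pi)$ is Hölder continuous on $\mathcal Q^\infty_{d,k}$. This set is dense in $\mathcal Q_{d,k}$, so there is a unique continuous extension, and it satisfies the same estimate. Its value at $Q\in\mathcal M_{d,k}$ is $\lim_NP^{(n)}_{B_NQ}(\pi)$, which equals $\mu_Q^{\otimes n}(E_\pi)$ by Lemma 1.

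Let $d\ge2k$. If $k\ge2$, Proposition 3(1) shows that $P_Q^{(n)}$ is unbounded, so it has no continuous extension to the compact set $\mathcal Q_{d,k}$. If $k=1$, it is discontinuous by Proposition 3(3). $\square$

*Proof of Theorem 2.* By Lemma 1 it suffices to consider smooth quasi-copulas. For $d\le2k-1$, boundedness follows from Theorem 1 and compactness.

For $k=1$, every factor of a balanced integrand is a value of $Q$ or of some $\partial_jQ$. So every balanced term takes values in $[0,1]$. Proposition 1 now gives boundedness for $d=2$ and all $n$. It also gives boundedness for $d=n=3$, and hence for $d=3$ and $n=2$.

In the remaining cases, either $(d,k)=(3,1)$ and $n\ge4$, or $d\ge2k'$ with $k'=\max(k,2)$. Unboundedness follows from Proposition 3(4) in the first case. In the second it follows from Proposition 3(1) and the inclusion $\mathcal Q^\infty_{d,k'}\subseteq\mathcal Q^\infty_{d,k}$. $\square$

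*Proof of Theorem 3.* First let $Q$ be smooth. Only the $j$-th coordinates of the members of the $j$-th group affect $R_1,\dots,R_d$. Integrating out their other coordinates leaves $dm$ independent uniform variables.

Put $b_j=\lfloor mu_j\rfloor$. Let $Y_j$ be the $(b_j+1)$-th smallest of the uniform variables in group $j$, with $Y_j=1$ if $b_j=m$. Up to a null set, $R_j\le mu_j$ means that the $j$-th coordinate of the distinguished observation is at most $Y_j$. Hence
$$
P_Q^{(dm+1)}(R_1\le mu_1,\dots,R_d\le mu_d)=\mathbb E\,Q(Y_1,\dots,Y_d).
$$
Both sides are continuous in $Q$, so this holds on all of $\mathcal Q_{d,k}$. The variable $Y_j$ has mean $(b_j+1)/(m+1)$ and variance at most $1/(4(m+2))$. Thus
$$
\mathbb E|Y_j-u_j|\le\frac1{m+1}+\frac1{2\sqrt{m+2}}\le\frac1{\sqrt m},
$$
and the Lipschitz property of $Q$ gives (2.1).

Write $\|P\|_1=\sum_\pi|P(\pi)|$. By (2.1), for $Q,Q'\in\mathcal Q_{d,k}$,
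$$
\|Q-Q'\|\le \frac{2d}{\sqrt m}+\big\|P_Q^{(dm+1)}-P_{Q'}^{(dm+1)}\big\|_1 .
$$
Together with Theorem 1, this proves (1).

A copula has nonnegative rank distributions. Conversely, if all $P_Q^{(n)}$ are nonnegative, (2.1) exhibits $Q$ as a limit of distribution functions. So $Q$ is $d$-increasing and is a copula.

If $Q$ is not a copula, it follows that $\|P_Q^{(n_0)}\|_1>1$ for some $n_0$. The patterns of disjoint subsamples have the product distribution, and passing to a marginal does not increase $\|\cdot\|_1$. Therefore
$$
\|P_Q^{(n)}\|_1\ge\|P_Q^{(n_0)}\|_1^{\lfloor n/n_0\rfloor},
$$
which proves (2). $\square$

*Proof of Theorem 4.* Let $d\le2k-2$. Define terms using $w_D=\prod_v(\partial_{A_v}Q_v)(z_v)$, and measure distances by $\max_v\|Q_v-Q_v'\|$. In Lemmas 2 and 3 and Propositions 1 and 2, equality of the $Q_v$ was used only twice: in the case $(d,k,n)=(3,1,3)$ of Proposition 1, and in identity (3.6). The former is not needed here. The latter occurs only in Case 3 of Proposition 2, which forces $d=2k-1$.

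The functions in question are therefore Hölder continuous on $(\mathcal Q^\infty_{d,k})^n$, and Lemma 1 gives the required extension. For $d=2k-1$ no extension exists, by Proposition 3(2). For $d\ge2k$ none exists, by Theorem 1. $\square$

## 5. Concluding remarks and future research

The chain of $k$-increasing quasi-copulas divides at $k=d/2$. Above this point, every member has a consistent family of signed rank distributions, which determines it and depends continuously on it, even if it induces no signed measure. Thus the expectation of every rank statistic is defined on these classes. At or below this point, continuity fails already for two observations, and for $d\ge4$ so does boundedness.

We have decided when $\mathrm{MNP}(d,k,n)$ is finite, but have not computed it in general. A formula for $\mathrm{MNP}(d,k,2)$ would be a quadratic counterpart of the linear problem solved in [13].

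The Hölder exponent in Proposition 2 is halved at each use of Case 2, and we do not know its optimal value. It would also be interesting to identify the growth rate of $\|P_Q^{(n)}\|_1$. For $Q\in\mathcal M_{d,k}$, this norm is at most the $n$-th power of the total variation of $\mu_Q$. We do not know whether, for $d\le 2k-1$, an exponential upper bound conversely forces $Q$ to induce a signed measure.
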